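# Randomization matters for the attacker too

Claude

*Autonomous unpublished manuscript*

## The exact price of a deterministic transferable attack

**Abstract.** *How much does an Adversary lose by committing to a single attack?* Pinot et al. (2020) introduced a zero-sum game in which every perturbed point costs $\lambda$, and argued that it has a duality gap and no pure Nash equilibrium. We determine how far these statements can be strengthened for data with a density. The largest duality gap is exactly $\lambda(1-\lambda)$. Although the data has no atoms, a randomized attack can beat all deterministic ones by a fixed margin, even on two Gaussians, and we compute the largest margin for every $\lambda$. We then construct a game with no equilibrium in which the Adversary mixes finitely many attacks, however the Defender randomizes. In the worst case, the best mixture of $n$ attacks misses the value of the game by $\Theta(2^{-n})$ if $\lambda<1/2$, and by $\Theta(3^{-n})$ if $\lambda\ge 1/2$.

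## 1. Introduction

A transferable attack is chosen before the classifier it will face. In the regularized game of Pinot et al. (2020), its best score is a sup-inf over attack maps and classifiers. That paper separates this value from the inf-sup without quantifying the gap. It then lets only the Defender randomize, and leaves randomized Adversaries and mixed equilibria open. This raises three questions.

**Q1:** How large can the price of transferability be?

**A1:** Exactly $\lambda(1-\lambda)$. We obtain this in Section 4 from a formula for the best score of any mixture of attacks, given in Section 3.

**Q2:** Is it harmless to assume that the Adversary is deterministic?

**A2:** No. Section 5 gives the largest advantage of randomized over deterministic attacks in closed form. It peaks twice, at $\lambda=3/8$ and $\lambda=3/4$, with height $1/16$. Removing an attack's randomness can double the mass it must perturb, and this factor is sharp.

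**Q3:** Do finite mixtures restore an equilibrium?

**A3:** Not in general. Section 6 gives a counterexample valid for every $\lambda$, and the optimal rate at which finite mixtures approach the value of the game.

## 2. Related Work

**Game theory.** Meunier et al. (2021) prove that the unpenalized game has no duality gap when both players randomize, and we reuse their minimax argument. Their example in which the attacker must randomize has atoms. Pydi and Jog (2022) show that maps and Markov kernels are equally strong against a *fixed* classifier. They also construct equilibria for an unpenalized Adversary who chooses the perturbed distributions. Bose et al. (2020) obtain transferable attacks from a game with a randomized generator. To our knowledge, the sup-inf over maps under the mass penalty has not been characterized before.

**Randomized defenses.** Dbouk and Shanbhag (2023) and Gnecco Heredia et al. (2023, 2025) study what the Defender gains from randomness. We borrow the thresholding argument of Bungert et al. (2023) and Gnecco Heredia et al. (2023) for one step of Theorem 1.

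**Optimal transport and purification.** Viewing an attack as a matching between the classes goes back to Bhagoji et al. (2019) and Pydi and Jog (2020). Without atoms, randomness can be removed from decisions with finitely many actions (Dvoretzky et al., 1951), and transport maps approach the optimum for continuous costs (Pratelli, 2007). The latter is known to fail for some discontinuous costs. The mass penalty is discontinuous, and we measure the failure in this game exactly.

## 3. The Adversary's point of view

### 3.1 Problem statement

**Notations.** Fix $d\ge1$, $\epsilon>0$ and $\lambda\in(0,1)$. The *data* is a pair $\rho=(\rho_+,\rho_-)$ of nonnegative Borel densities on $\mathbb R^d$, one per label, of total mass one. At a point $x$, the *major* label is $+$ if $\rho_+\ge\rho_-$ and $-$ otherwise. The other label is *minor*. We write
$$a=\max(\rho_+,\rho_-),\qquad b=\min(\rho_+,\rho_-),\qquad r=b/a,\qquad R^*=\int b,$$
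with $r=1$ if $a=0$. For measures, $|m|$ is the total mass and $m\wedge m'$ is the largest measure below both. Densities are identified with measures.

**Strategies.** As in Pinot et al. (2020), a classifier is $h=\operatorname{sgn}g$ with $g$ continuous, and $g=0$ counts as an error. A *deterministic attack* $\phi$ is a pair of Borel maps with $\|\phi_y(x)-x\|_2\le\epsilon$. An *attack* $K$ is a pair of Markov kernels obeying the same bound. A *mixture* with weights $q=(q_1,\dots,q_n)$ is the attack $K_y(x,\cdot)=\sum_iq_i\delta_{\phi^i_y(x)}$.

**Payoff.** Let $R(h,K)$ be the error probability under attack, and $\Omega(K)$ the probability that the input is moved. The Adversary receives $R(h,K)-\lambda\Omega(K)$. We extend $R$ to Borel $f:\mathbb R^d\to[0,1]$, read as the probability of predicting $+$. By the Hahn decomposition and inner regularity, the Bayes risk after attack is
$$\mathcal B(K):=\inf_hR(h,K)=|\rho_+K_+\wedge\rho_-K_-|.$$
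The infimum over Borel $f$, or over continuous $f$, is the same. The *score* of $K$ is $S(K)=\mathcal B(K)-\lambda\Omega(K)$.

**Definition 1 (Values).** $W_n$ is the supremum of $S$ over mixtures of $n$ deterministic attacks, and $W_\infty$ is its supremum over all attacks. The deterministic Defender's value is $U=\inf_h\sup_\phi[R(h,\phi)-\lambda\Omega(\phi)]$.

One has $R^*\le W_1\le W_2\le\dots\le W_\infty\le U$, and $W_\infty$ is the value of the game in which both players randomize (Sections A.1 and A.3). The duality gap considered by Pinot et al. is $U-W_1$.

**Remark.** Their strict inequality and non-existence theorem need non-degenerate data. If $\rho_+\ge\rho_-$ everywhere, the constant classifier and the identity attack form an equilibrium. We do not rely on either statement.

### 3.2 What a mixture of attacks can achieve

A mixture with weights $q$ leaves a point in place with a probability belonging to $\mathcal L(q)$, the set of subset sums of $q$. This turns out to be its only limitation.

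**Definition 2 (Plan).** A *$q$-plan* specifies, measurably in $x$:

- the law of a random pair $(T_+,T_-)\in\mathcal L(q)^2$, with means $s_+(x),s_-(x)$;
- measures $M_y(x,\cdot)$ of mass $1-s_y(x)$ on the closed $\epsilon$-ball around $x$, which may charge $x$ itself.

Put $m_y=\rho_yM_y$ and $\beta=\mathbb E\min(\rho_+T_+,\rho_-T_-)$. The *cost* of the plan is $|m_+|+|m_-|$, and its *worth* is
$$\big|(\rho_+s_++m_+)\wedge(\rho_-s_-+m_-)\wedge(\beta+m_++m_-)\big|.\tag{1}$$

**Lemma 1.** *For every $q$-plan and $\eta>0$, some mixture $K$ with weights $q$ has $\mathcal B(K)\ge\text{worth}-\eta$ and $\Omega(K)\le\text{cost}+\eta$. Moreover, $W_n$ is the supremum of $\text{worth}-\lambda\,\text{cost}$ over plans with $n$ weights.*

For $n=1$, the best choice is a pair of nested Bernoulli variables, which gives $\beta=b\min(s_+,s_-)$. Deleting the third measure in (1) gives $W_\infty$, so this measure accounts for the whole price of determinism. It is *redundant*, meaning that it does not affect (1), if $\beta=\min(\rho_+s_+,\rho_-s_-)$.

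## 4. Deterministic regime

**Theorem 1 (Price of transferability).** *For every $\lambda\in(0,1)$,*
$$\max_\rho\,(U-W_1)=\lambda(1-\lambda).$$

**Consequence 1.** (*A limit on "no free lunch".*) For any data and $\eta>0$, one deterministic attack scores at least $U-\lambda(1-\lambda)-\eta$ against every classifier. No better general guarantee is possible.

**Remark.** All our values are Lipschitz in $\rho$ for the $L^1$ norm. The suprema in Theorems 1, 2 and 5 are therefore unchanged if the densities must be smooth and positive.

## 5. Randomization matters for the Adversary

**Toy example.** Take two nearby balls. The labels $(+,-)$ have uniform masses $(3/8,1/8)$ on the first and $(1/8,3/8)$ on the second, so $R^*=1/4$. Move each positive point of the first ball to the second with probability $2/3$. This perturbs mass $1/4$ and raises the Bayes risk to $1/2$.

A map cannot thin out a density while leaving the remaining points in place. It can remove the positive points from two thirds of the ball, but the negative points there then become easy to classify. Moving those as well brings the perturbed mass to $1/3$. At $\lambda=3/4$, the randomized attack scores $5/16$, while this deterministic one scores only $R^*=4/16$.

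To state the general result, let
$$F(u)=\begin{cases}(3-2\sqrt2)\,u/2&0<u\le1/\sqrt2,\\ (1-u)(2u-1)/2&1/\sqrt2\le u\le1,\\ 0&u\ge1.\end{cases}$$

**Theorem 2 (Exact value of the Adversary's randomness).** *For every $\lambda\in(0,1)$,*
$$\max_\rho\,(W_\infty-W_1)=\max\{F(\lambda),F(2\lambda)\}.$$

The two terms correspond to confusing two points with one move or with two. The gap is not confined to the extremal examples.

**Theorem 3 (The factor two).**

1. *For every attack $K$ and $\eta>0$, some deterministic $\phi$ has $\mathcal B(\phi)\ge\mathcal B(K)-\eta$ and $\Omega(\phi)\le2\Omega(K)+\eta$.*
2. *Let $\theta\in(1/2,1)$. Suppose that $a\le\theta(a+b)$ at every point within distance $\epsilon$ of a point with the other major label. Then every deterministic $\phi$ satisfies $\mathcal B(\phi)\le R^*+\theta\,\Omega(\phi)$.*
3. *Under the same assumption, for every $\lambda>1/2$,*
$$W_1-R^*\le c\,(W_\infty-R^*),\qquad c=\frac{(\theta-\lambda)^+}{(2\theta-1)(1-\lambda)}<1.$$

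**Consequence 2.** (*Two Gaussians.*) Take equally likely classes $\mathcal N(\pm\mu e_1,I)$ with $\mu>0$. The assumption holds with $\theta=1/(1+e^{-2\mu\epsilon})$. Let $K$ reflect each positive point of the slab $0<x_1<\epsilon/2$ through $\{x_1=0\}$ with probability $1-e^{-2\mu x_1}$. This equalizes the two densities on the slab and on its mirror image, so $\mathcal B(K)=R^*+\Omega(K)$.

To do as well, a deterministic attack must perturb at least $1+e^{-2\mu\epsilon}$ times as much mass. Letting $\mu\to0$ shows that the factor two is sharp. Moreover, $W_1=R^*<W_\infty$ whenever $\theta\le\lambda<1$. In that range no deterministic transferable attack is profitable, but a randomized one is.

## 6. Mixtures: How many attacks are needed

**Theorem 4 (No finite equilibrium).** *There is data with everywhere positive densities such that, for every $\lambda\in(0,1)$, the mixed game has no Nash equilibrium in which the Adversary's strategy has finite support. The Defender's mixed strategy is unrestricted.*

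**Theorem 5 (Optimal rates).** *Let $\Delta_n=\sup_\rho(W_\infty-W_n)$. There is $c_\lambda>0$, depending only on $\lambda$, such that for all $n\ge1$,*
$$c_\lambda2^{-n}\le\Delta_n\le\frac{\lambda}{2^n-1}\quad\text{if }\lambda<\tfrac12,\qquad\qquad c_\lambda3^{-n}\le\Delta_n\le\frac{3\lambda}{4}\,3^{-n}\quad\text{if }\lambda\ge\tfrac12.$$

**Why the base changes.** For $\lambda<1/2$, it can pay to bring two points to a common midpoint. Each side must then shed exactly its excess $a-b$. This calls for uniformly spaced subset sums, hence binary weights. For $\lambda\ge1/2$, only single moves pay, and the two sides can share them. It is then enough to approximate the excess within a factor two, which ternary weights achieve.

## 7. Discussion & Conclusion

A commitment to one attack costs at most $\lambda(1-\lambda)$, and up to $1/16$ of this loss can come from determinism alone.

**The role of the penalty.** With the norm penalty of Pinot et al., or with no penalty, $W_1=W_\infty$ for all data with a density (Section A.2). Their two regularizers therefore differ fundamentally on the Adversary's side.

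**What remains open.** The constants in Theorem 5 do not match. Our results also concern two classes and a known distribution, and we have not addressed how to learn the attacks from samples.

## References

- Ahuja, Magnanti, Orlin. *Network Flows*. Prentice Hall, 1993.
- Bhagoji, Cullina, Mittal. Lower bounds on adversarial robustness from optimal transport. NeurIPS, 2019.
- Bose et al. Adversarial example games. NeurIPS, 2020.
- Bungert, García Trillos, Murray. The geometry of adversarial training in binary classification. *Information and Inference*, 2023.
- Dbouk, Shanbhag. On the robustness of randomized ensembles to adversarial perturbations. ICML, 2023.
- Dvoretzky, Wald, Wolfowitz. Relations among certain ranges of vector measures. *Pacific J. Math.*, 1951.
- Gnecco Heredia et al. On the role of randomization in adversarially robust classification. NeurIPS, 2023.
- Gnecco Heredia et al. Unveiling the role of randomization in multiclass adversarial classification: insights from graph theory. AISTATS, 2025.
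- Meunier, Scetbon, Pinot, Atif, Chevaleyre. Mixed Nash equilibria in the adversarial examples game. ICML, 2021.
- Pinot, Ettedgui, Rizk, Chevaleyre, Atif. Randomization matters. How to defend against strong adversarial attacks. ICML, 2020.
- Pratelli. On the equality between Monge's infimum and Kantorovich's minimum in optimal mass transportation. *Ann. IHP Probab. Stat.*, 2007.
- Pydi, Jog. Adversarial risk via optimal transport and optimal couplings. ICML, 2020.
- Pydi, Jog. The many faces of adversarial risk. arXiv:2201.08956, 2022.
- Sion. On general minimax theorems. *Pacific J. Math.*, 1958.

---

# Supplementary Material

## A. Omitted proofs

### A.1 Preliminaries

We use three classical results.

- **Purification** (Dvoretzky et al., 1951). Given finitely many finite atomless measures and measurable $p_1,\dots,p_k\ge0$ summing to one, there is a measurable partition $(E_j)$ with $\mu(E_j)=\int p_j\,d\mu$ for every $j$ and each of the measures $\mu$.
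- **Minimax** (Sion, 1958). Suppose a function is concave and upper semicontinuous on a compact convex set, and convex and lower semicontinuous on a second convex set. Then its max-inf equals its inf-max.
- **Flow decomposition** (Ahuja et al., 1993). A nonnegative flow on a finite digraph is a weighted sum of simple cycles and simple paths. Each path runs from a node of positive net outflow to a node of positive net inflow.

Intermediate steps may use data of mass less than one.

**Stability.** For fixed $h$ and $K$, replacing $\rho$ by $\rho'$ changes $R(h,K)$ and $\Omega(K)$ by at most $\|\rho-\rho'\|:=\sum_y\|\rho_y-\rho'_y\|_1$. Hence $\mathcal B(K)$ is $1$-Lipschitz in $\rho$, and all values are $2$-Lipschitz.

**Shrinking.** Push the data and an attack, or a plan, forward by $x\mapsto\xi x$ with $\xi<1$. The radius becomes $\xi\epsilon$, while $\mathcal B$, $\Omega$, worth and cost are unchanged. The new data tends to $\rho$ in $L^1$ as $\xi\to1$.

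**Best responses.** Against $h=\operatorname{sgn}g$, a point $(x,y)$ pays the Adversary at most $1$ if it is misclassified. It pays at most $1-\lambda$ if it is correctly classified but within $\epsilon$ of the closed set $\{yg\le0\}$, and at most $0$ otherwise. Sending the points of the second kind to a nearest point of that set attains these bounds. The same three bounds hold, and are attained, for the unpenalized risk under $K^\lambda:=\lambda\,\mathrm{Id}+(1-\lambda)K$. Thus $W_\infty\le U$ and
$$U=\inf_h\sup_KR(h,K^\lambda).\tag{2}$$

### A.2 Proof of Lemma 1

A mixture $K$ defines a plan in which $T_y=K_y(x,\{x\})$ is not random and $M_y$ is the rest of $K_y$. The third measure is redundant, so the worth is $\mathcal B(K)$ and the cost is $\Omega(K)$. The formula for $W_n$ therefore follows from the first claim.

By shrinking and stability, it suffices to prove that claim for plans of radius $\epsilon'<\epsilon$, which we do with $\eta=0$. We may assume all $q_i>0$. Partition $\mathbb R^d$ into congruent cubes of diameter at most $(\epsilon-\epsilon')/2$. Call two cubes neighbours if their distance is at most $\epsilon'$. Every move between neighbours is legal.

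**Choosing destination cubes.** An *instruction* at $x$ assigns to each pair $(y,i)$ either "stay" or a neighbour of the cube of $x$, possibly that cube itself. Draw a random instruction as follows. Draw $(T_+,T_-)$. For each $y$, let a fixed set of indices of total weight $T_y$ stay. Send the other indices to the cube containing a sample of the normalized measure $M_y(x,\cdot)$.

In each cube, purify this random instruction with respect to the measures $\rho_+$, $\rho_-$ and $\min(u\rho_+,v\rho_-)$ for $u,v\in\mathcal L(q)$. Under the resulting deterministic instructions, with index $i$ weighted by $q_i$, every cube $Q$ has three properties:

- the staying mass of label $y$ is $p_y=\int_Q\rho_ys_y$;
- the two staying densities overlap in mass $\beta(Q)$;
- the arriving mass of label $y$ is $\alpha_y=m_y(Q)$.

In particular, the total mass moved is at most the cost.

**Choosing destination points.** An atomless measure on $\mathbb R^d$ can be sent by a Borel map to any Borel measure of the same mass. We may thus distribute the arrivals in $Q$ as we wish. Let $u_y=p_y-\beta(Q)$ be the staying mass of label $y$ not covered by the other label. Use the arrivals of each label to cover as much as possible of the other label's uncovered mass, and put all leftovers at one common point. The overlap in $Q$ becomes
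$$\beta(Q)+\min(\alpha_+,u_-)+\min(\alpha_-,u_+)+\min\big((\alpha_+-u_-)^+,(\alpha_--u_+)^+\big).$$
In each of the four cases for the signs of $\alpha_+-u_-$ and $\alpha_--u_+$, this equals one of $p_++\alpha_+$, $p_-+\alpha_-$ and $\beta(Q)+\alpha_++\alpha_-$. These are the masses that the three measures of (1) give to $Q$. Summing over cubes yields $\mathcal B(K)\ge\text{worth}$. ∎

**Other penalties.** Apply this construction with $n=1$, $T_\pm=0$ and $M=K$. It preserves the mass sent between any two cubes, so the expected displacement changes by at most twice their diameter. That diameter can be arbitrarily small. The expected displacement is also Lipschitz in $\rho$ and does not increase under shrinking. Hence $W_1=W_\infty$ for the norm penalty, and with no penalty.

### A.3 Proof of Theorem 1

**Upper bound.** Identify an attack with the pair of measures $\rho_y(dx)K_y(x,dz)$. These pairs form a convex, tight and weakly closed set, which is therefore compact. For continuous $f$, the risk $R(f,K^\lambda)$ is affine and continuous in each argument. By the minimax theorem,
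$$\max_K\mathcal B(K^\lambda)=\inf_{f\text{ continuous}}\max_KR(f,K^\lambda).$$
The inner maximum on the right equals
$$\int\rho_-\Big[\lambda f+(1-\lambda)\max_{\|z-x\|\le\epsilon}f(z)\Big]+\int\rho_+\Big[\lambda(1-f)+(1-\lambda)\max_{\|z-x\|\le\epsilon}(1-f(z))\Big].$$
The classifier $h_t=\operatorname{sgn}(f-t)$ errs on label $-$ where $f\ge t$, and on label $+$ where $f\le t$. The display is thus $\int_0^1\sup_KR(h_t,K^\lambda)\,dt$, which is at least $U$ by (2). So some $K$ has $\mathcal B(K^\lambda)\ge U$.

Take the plan with $T_+=T_-$ Bernoulli of mean $\lambda$ and $M=(1-\lambda)K$. Here $\beta=\lambda b$, so the third measure is redundant. The worth is $\mathcal B(K^\lambda)$ and the cost is $1-\lambda$. Lemma 1 gives $W_1\ge U-\lambda(1-\lambda)$.

**Lower bound.** Let $A_-,A_0,A_+$ be balls of radius $\epsilon/10$, with centres spaced $3\epsilon/4$ apart along a line. All masses below are uniform, and all moves are translations. If no legal move of a data point changes $f$ by more than $\lambda$, then $W_\infty\le R(f,\mathrm{Id})$.

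For $\lambda\le1/2$, give label $y$ mass $(1-\lambda)/2$ on $A_y$ and mass $\lambda/2$ on $A_0$. Let $K$ send label $y$ from $A_y$ to $A_0$, and from $A_0$ to $A_{-y}$. The two labels have the same distribution under $K^\lambda$, so $U\ge1/2$ by (2). Taking $f=1/2\pm\lambda$ on $A_\pm$ and $f=1/2$ elsewhere gives $W_\infty\le1/2-\lambda(1-\lambda)$.

For $\lambda\ge1/2$, give label $-$ mass $\lambda$ on $A_-$, and label $+$ mass $1-\lambda$ on $A_0$. If $K$ swaps these balls, then
$$U\ge\mathcal B(K^\lambda)=(1-\lambda)^2+\lambda(1-\lambda).$$
Taking $f=0$ on $A_-$ and $f=\lambda$ elsewhere gives $W_\infty\le(1-\lambda)^2$. ∎

**The mixed value.** Since $\Omega$ is weakly lower semicontinuous, the minimax theorem also applies to $R(f,K)-\lambda\Omega(K)$. A continuous $f$ is the uniform mixture of the classifiers $h_t$. A randomized Defender can thus hold the Adversary arbitrarily close to $W_\infty$. Section A.8 shows that $W_n\to W_\infty$, so $W_\infty$ is the value of the mixed game.

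### A.4 Reduction to paths

*Grid data* is constant on each cube of a grid and vanishes outside finitely many cubes. We write $a_Q,b_Q$ for the major and minor masses of $Q$, and $r_Q$ for the value of $r$ on $Q$.

Two cubes are *adjacent* if every point of one is within $\epsilon$ of every point of the other. Put $k(Q,Q)=0$. For distinct cubes, put $k=1$ if they are adjacent, and otherwise $k=2$ if some cube is adjacent to both. All other pairs are forbidden.

A *matching* is a matrix $\Pi\ge0$ on allowed pairs, with row sums at most $\rho_+(Q)$ and column sums at most $\rho_-(Q')$. Its *value* is $\sum(1-\lambda k)\Pi$. An attack achieves at least this score as follows. Diagonal pairs stay. When $k=1$, either member moves to the other's cube. When $k=2$, both move to a common adjacent cube. Departures and arrivals are uniform in each cube.

A *path system* is a finite family of sequences $P=(Q_0,\dots,Q_l)$ of distinct cubes, with $l\ge1$, consecutive pairs allowed, and weights $w_P>0$, such that:

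- $+$ is strictly major in $Q_0$ and $-$ is strictly major in $Q_l$;
- the paths with an endpoint at $Q$ have total weight at most $a_Q-b_Q$;
- the paths with $Q$ as an interior cube have total weight $\tau_Q\le b_Q$.

Each path adds $w_P$ to the entries $\Pi(Q_{j-1},Q_j)$, and we set $\Pi(Q,Q)=b_Q-\tau_Q$. This is a matching. With $k_P=\sum_jk(Q_{j-1},Q_j)$, its value is
$$R^*+\sum_Pw_P(1-\lambda k_P).\tag{3}$$

**Lemma 2.** *For all $\rho$ and $\eta>0$, there is grid data $\rho'$ of mass at most one, with $\|\rho-\rho'\|\le\eta$, that carries a path system of value at least $W_\infty(\rho)-\eta$ in which every $\lambda k_P<1$.*

*Proof.* Take a nearly optimal attack $K$. Restrict the data to a large bounded set, then shrink by $\xi$ close to one. Choose cubes of diameter at most $(1-\xi)\epsilon/2$, small enough that averaging over cubes barely changes the data in $L^1$. Let $\rho'$ be the average.

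In each cube, pair off as much as possible of the two attacked label masses, and record the cubes they came from. This gives a matching for $\rho'$ of total mass at least $\mathcal B(K)$. Mass that changes cube has been moved, and its two cubes are adjacent. So $\sum k\Pi\le\Omega(K)$, and the value is at least $S(K)$.

Create two nodes $Q^+,Q^-$ per cube. Put flow $\Pi(Q,Q')$ on the *forward* arc $Q^+\to Q'^-$ for $Q\ne Q'$. Put flow $b_Q-\Pi(Q,Q)\ge0$ on the *backward* arc $Q^-\to Q^+$. The net outflow of $Q^+$ is at most $\rho'_+(Q)-b_Q$, and the net inflow of $Q^-$ is at most $\rho'_-(Q)-b_Q$.

Decompose this flow. Per unit weight, a path or cycle adds to $R^*$ its number of forward arcs, minus its number of backward arcs, minus $\lambda$ times its total $k$. The two kinds of arcs alternate. A positive contribution therefore requires a path from a $+$ node to a $-$ node with $\lambda k_P<1$. Keep only these paths. The bounds on the net flows and on the backward arcs make them a path system. ∎

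**Lemma 3.** *Fix a path system on grid data, and choose which member moves in each pair with $k=1$. Let $z_Q$ be the weight of the paths with an endpoint at $Q$ whose member in $Q$ moves. Then $W_1$ is at least (3) minus $\lambda\sum_Qr_Qz_Q$.*

*Proof.* Fix $Q$ and drop the subscript. The matching moves at most $\tau+z$ of the major mass and at most $\tau$ of the minor mass. In addition, let a mass $\zeta=\min(rz,b-\tau)$ of the diagonally matched minor points make a paid move to themselves. The staying fractions satisfy
$$b\,s_{\rm major}\ge b-r(\tau+z)\ge b-\tau-rz,\qquad b\,s_{\rm minor}\ge b-\tau-\zeta.$$
With nested Bernoulli variables, we get $\beta(Q)\ge b-\tau-\zeta$.

The right side is the mass of pairs meeting in $Q$ in which neither member moves. Every other pair meeting in $Q$ contains an arrival. Hence each of the three measures in (1) gives $Q$ at least the mass of the pairs meeting there. These measures are uniform on each cube, so the worth is at least $\sum\Pi$. The extra cost in $Q$ is $\zeta\le rz$. Lemma 1 concludes. ∎

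### A.5 The hard distributions

A *pair* consists of two balls $A,A'$ of radius $\epsilon/10$. On $A$, label $+$ is major and $a$ is constant. The ball $A'$ carries the translated data with the labels exchanged. The pair is *near* if the centres are $\epsilon/2$ apart, and *far* if they are $3\epsilon/2$ apart. Its *excess* is $e=\int_A(a-b)$.

An attack can equalize the two labels of a near pair by translating the excess of $A$ onto $A'$, which moves mass $e$. For a far pair, it can send both excesses to the midpoint, which moves mass $2e$.

For any attack $K$, let $t(x)$ and $v(x)$ be the probabilities of moving the major and the minor label at $x$. Put
$$\sigma=a(1-t)-b(1-v).$$

**Lemma 4.** *Let $\gamma\in[0,1]$.*

**(a)** *If the data is one far pair and $2\lambda(1+\gamma)\le1$, then*
$$W_\infty-S(K)\ge\lambda\int\big[\gamma\sigma^++\sigma^-+(1-\gamma)bv\big].$$

**(b)** *Suppose the data consists of at most countably many near pairs, more than $\epsilon$ apart, with $\rho_+=\rho_-$ elsewhere. If $\lambda(1+\gamma)\le1$, then for each pair*
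$$W_\infty-S(K)\ge\frac\lambda2\int_{A\cup A'}\big[(1+\gamma)|\sigma|+(1-\gamma)(at+bv)-(a-b)\big].$$

**(c)** *In (b), suppose that $\gamma\le1/3$ and that the pair has mass $w$ and constant ratio $r=1-\delta$. If $K$ is a mixture with weights $q$ and $\mathcal L(q)$ misses the interval*
$$I(\delta,\gamma)=\big((1-\gamma)\delta/2,\ (1+\gamma)\delta\big),$$
*then $W_\infty-S(K)\ge\lambda\gamma^2\delta w/4$.*

*Proof.* Let $D$ be the total variation measure of $\rho_+K_+-\rho_-K_-$. Then $S(K)=\frac12-\frac12|D|-\lambda\Omega$.

(a) The balls are more than $\epsilon$ apart. The staying surplus $\sigma^+$ in a ball can thus be cancelled only by minor points moved from the same ball. This gives $|D|\ge\int(\sigma^+-bv)$. Since $at+bv=(a-b)-\sigma+2bv$,
$$\Omega+(1+\gamma)|D|\ge2e+\int\big[\gamma\sigma^++\sigma^-+(1-\gamma)bv\big].$$
Now use $\lambda(1+\gamma)\le1/2$ and $W_\infty\ge\frac12-2\lambda e$.

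(b) Let $\Omega_j$ be the moved mass that starts or ends in pair $j$, and let $D_j$ be the $D$-measure of that pair. The separation gives $\sum_j\Omega_j\le\Omega$. With integrals over pair $j$,
$$\Omega_j+D_j\ge\int|\sigma|,\qquad\Omega_j\ge\int(at+bv),$$
the first by the triangle inequality. Average these with weights $(1+\gamma)/2$ and $(1-\gamma)/2$, and use $\lambda(1+\gamma)\le1$. It follows that $D_j/2+\lambda\Omega_j-\lambda e_j$ is at least the right side of (b).

Use this for the chosen pair. For every other pair use $\gamma=0$, for which the integrand is nonnegative because $\sigma+at-bv=a-b$. Sum over the pairs and compare with $W_\infty\ge\frac12-\lambda\sum_je_j$.

(c) Here $t\in\mathcal L(q)$ and $\sigma/a=\delta-t+rv$. If $t\le(1-\gamma)\delta/2$, the integrand of (b), divided by $a$, is at least
$$(1+\gamma)(\delta-t)+(1-\gamma)t-\delta=\gamma(\delta-2t)\ge\gamma^2\delta.$$
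If $t\ge(1+\gamma)\delta$, we use $(1+\gamma)|\sigma|\ge-(1-\gamma)\sigma$ to bound it below by
$$(1-\gamma)(2t-\delta)-\delta\ge(\gamma-2\gamma^2)\delta\ge\gamma^2\delta.$$
Finally, $\int_{A\cup A'}a\ge w/2$. ∎

### A.6 Proof of Theorem 2

Let $H(r)=(1+r)/(1-r)$, which is convex on $[0,1)$. The function $r/H(r)$ increases up to $r=\sqrt2-1$, where it equals $3-2\sqrt2$, and then decreases. Hence, for $u\in(0,1)$,
$$F(u)=\max_{0\le r<1}\frac{\min(ur,1-u)}{2H(r)},\quad\text{attained at } r_u=\min\Big(\sqrt2-1,\frac{1-u}{u}\Big).\tag{4}$$

**Upper bound.** By stability, it suffices to bound the loss on a path system from Lemma 2. Consider a path whose endpoints have ratios $r,r'$. Put $\bar r=(r+r')/2$ and $u=\lambda\min(k_P,2)<1$.

If $k_P=1$, let the endpoint with the smaller ratio move. In all cases, Lemma 3 charges the path at most $u\bar r$ per unit weight. Deleting the path instead loses at most $1-u$. By (4) and convexity, the cheaper option loses at most
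$$\min(u\bar r,1-u)\le2F(u)H(\bar r)\le F(u)\big[H(r)+H(r')\big].$$
The bound follows because
$$\sum_Pw_P\big[H(r)+H(r')\big]\le\sum_{Q:\,a_Q>b_Q}(a_Q-b_Q)H(r_Q)\le\sum_Q(a_Q+b_Q)\le1.$$

**Lower bound.** Take one near pair with $u=\lambda$ or, if $\lambda<1/2$, one far pair with $u=2\lambda$. Give it the constant ratio $r=r_u$, and set $\gamma=r$. Since $u(1+r)\le1$, Lemma 4 applies. For a deterministic attack, its integrands divided by $a$ take the following values.

| $(t,v)$ | $(0,0)$ | $(1,1)$ | $(1,0)$ | $(0,1)$ |
|---|---|---|---|---|
| far pair | $r(1-r)$ | $r(1-r)$ | $r$ | $r(2-r)$ |
| near pair | $r(1-r)$ | $r(1-r)$ | $r(1+r)$ | $r(3-r)$ |

All entries are at least $r(1-r)$, and $\int a=1/(1+r)$. In both cases $W_\infty-W_1\ge ur/(2H(r))=F(u)$. ∎

### A.7 Proof of Theorem 3

**Part 1.** Let $s_{\rm major},s_{\rm minor}$ be the staying probabilities of $K$. Lower $s_{\rm minor}$ to $s=\min(s_{\rm major},s_{\rm minor})$ by adding paid moves from $x$ to $x$. Nested Bernoulli variables give $\beta=bs=\min(as_{\rm major},bs)$, so the worth is $\mathcal B(K)$. The extra cost is at most $\int a(1-s_{\rm major})\le\Omega(K)$. Apply Lemma 1.

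**Part 2.** Let $C$ be the set where $\phi$ moves the major label. Let $Z$ be the set of points within $\epsilon$ of a point with the other major label. Consider the randomized classifier that predicts the minor label with probability $\theta$ on $C$, and always predicts the major label off $C$. We show that the error of the mass starting at $x$ is at most $b+\theta(at+bv)$.

- If $x\notin C$, the major label stays and is correctly classified. The error is at most $b$.
- If $x\in C\setminus Z$, the major label lands where it is still major. The error is at most $\theta a+b$.
- If $x\in C\cap Z$ and the minor label stays, the error is at most $a+(1-\theta)b\le b+\theta a$.
- If $x\in C\cap Z$ and both labels move, the error is at most $a+b\le b+\theta(a+b)$.

Integrating gives the claim.

**Part 3.** If $\lambda\ge\theta$, Part 2 gives $W_1=R^*$. Otherwise, let $V$ be the value of $W_\infty-R^*$ at penalty $1/2$. At that penalty, Lemma 2 produces only paths with $k_P=1$. Evaluating them by (3) at penalty $\lambda$, and letting $\eta\to0$, gives
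$$W_\infty-R^*\ge2(1-\lambda)V.$$
Every deterministic $\phi$ satisfies
$$\mathcal B(\phi)-R^*-\tfrac12\Omega(\phi)\le V,\qquad\mathcal B(\phi)-R^*-\theta\,\Omega(\phi)\le0.$$
Average these with weights $p=2(\theta-\lambda)/(2\theta-1)$ and $1-p$. This yields $S(\phi)-R^*\le pV\le c\,(W_\infty-R^*)$. Finally, $c<1$ because
$$(2\theta-1)(1-\lambda)-(\theta-\lambda)=(1-\theta)(2\lambda-1)>0.\qquad∎$$

### A.8 Proofs of Theorems 4 and 5

**Binary weights.** Let $N=2^n-1$ and $q_i=2^{i-1}/N$, so that $\mathcal L(q)=\{0,1/N,\dots,1\}$. Given $K$, let $T_y$ be its staying probability rounded down to this grid. Make up the difference with paid moves from $x$ to $x$. The third measure is redundant, and the cost rises by at most $1/N$. By Lemma 1,
$$W_\infty-W_n\le\frac{\lambda}{2^n-1}\quad\text{for every }\lambda\in(0,1).\tag{5}$$

**Proof of Theorem 4.** Take near pairs indexed by $j\ge1$, more than $\epsilon$ apart, with masses $2^{-j-1}$ and ratios $1-2^{-j}$. Spread the remaining mass over their complement with $\rho_+=\rho_->0$.

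Let $\gamma=\min(1/3,1/\lambda-1)$. For a finite mixture $K$ and large $j$, the interval $I(2^{-j},\gamma)$ lies strictly between $0$ and the smallest positive weight. Lemma 4(c) gives $S(K)<W_\infty$. By (5), another finite mixture $K'$ has $S(K')>S(K)$.

If $K$ were played in an equilibrium, the Defender would be best responding, and the payoff would be $S(K)$. The Adversary would then gain by switching to $K'$. ∎

**Proof of Theorem 5.** Three bounds remain after (5).

*Lower bound for $\lambda<1/2$.* Take one far pair in which $r(x)$ is uniform on $[0,1]$ when $x$ is uniform on $A$. Then $\int a=2/3$. Let $\gamma=\min(1/2,\,1/(2\lambda)-1)$. The integrand of Lemma 4(a) is at least
$$\gamma(|\sigma|+bv)\ge\gamma|\sigma-bv|=\gamma a\,|1-t-r|.$$
For a mixture of $n$ attacks, $1-t$ takes at most $2^n$ values. A uniform $r$ lies within distance $s$ of these values with probability at most $2^{n+1}s$. Its mean distance to them is therefore at least $2^{-n}/4$. Hence $W_\infty-W_n\ge\lambda\gamma\,2^{-n}/6$.

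*Upper bound for $\lambda\ge1/2$.* Take $q_1=3^{1-n}$ and $q_i=2\cdot3^{i-1-n}$ for $2\le i\le n$. The set $\mathcal L(q)$ contains the sequence $q_1,2q_1,3q_1,6q_1,9q_1,\dots$ up to $1$. It therefore meets $[\delta/2,\delta]$ for every $\delta\in[q_1,1]$.

All paths from Lemma 2 have $k_P=1$, so every $\tau_Q=0$. Split each path into two halves, and let a different endpoint move in each. In a cube with $\delta=1-r$, only the major label moves, and its moved mass is $z\le a\delta/2$. We build the plan cube by cube.

- If $\delta\ge q_1$, choose $t\in\mathcal L(q)\cap[\delta/2,\delta]$. Let $T_{\rm minor}=1$. Let $T_{\rm major}=1-t$ with probability $z/(at)\le1$, and $T_{\rm major}=1$ otherwise. Since $a(1-t)\ge b$, we have $\beta=b$. The third measure is redundant on this cube, at no extra cost.
- If $\delta<q_1$, use the rule in the proof of Lemma 3, which needs only the levels $0$ and $1$. The extra cost is at most $rz\le b\delta/2\le q_1(a+b)/4$.

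Summing over cubes, Lemma 1 and stability give $\Delta_n\le\lambda q_1/4=\frac{3\lambda}{4}3^{-n}$.

*Lower bound for $\lambda\ge1/2$.* Fix an integer $J\ge3$ with $\lambda(1+1/J)\le1$. Put $L=J+2$ and $\kappa=(5L)^{-4}3^{-n}$. For each integer $j\ge J$ with $j^4\kappa\le1$, take a near pair of mass $j^{-2}$ and ratio $1-j^4\kappa$. Place these pairs more than $\epsilon$ apart. Their total mass is below one, and we put the rest elsewhere with $\rho_+=\rho_-$. Let
$$I_j=I(j^4\kappa,\,1/j)\subset\big((j-1)^4\kappa/2,\ (j+1)^4\kappa\big).$$
If $\mathcal L(q)$ misses one of these intervals, Lemma 4(c) gives a loss of at least $\lambda\kappa/4$, which is the required bound. It remains to show that $n$ weights cannot meet all of them.

Suppose they do, and order them as $q_1\le\dots\le q_n$. Put $c_i=q_1+\dots+q_i$ and $x_i=(2c_i/\kappa)^{1/4}$, with $c_0=x_0=0$. For $0\le i<n$, let $j=\lceil x_i\rceil+J$. We claim that
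$$q_{i+1}\le(j+1)^4\kappa.$$
This is trivial if $j^4\kappa>1$. Otherwise $I_j$ contains a subset sum. That sum exceeds $(j-1)^4\kappa/2\ge c_i$, so it uses a weight of index greater than $i$, and is at least $q_{i+1}$. The claim follows.

Since $j+1\le x_i+L$, we obtain
$$x_{i+1}^4\le x_i^4+2(x_i+L)^4\le3(x_i+L)^4.$$
By induction, $x_n\le L\sum_{i=1}^n3^{i/4}<5L\,3^{n/4}=\kappa^{-1/4}$. But $c_n=1$ gives $x_n=(2/\kappa)^{1/4}$, a contradiction. ∎
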